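# A uniform single server approximation of the M/G/k queue: Theory and application to min–max location

Claude

*Autonomous unpublished manuscript*

This paper compares the stationary M/G/k queue with a single server that receives the same customers and works $k$ times as fast. If the service time has a finite moment of order greater than three, the mean absolute difference between the two waiting times is shown to be at most $Cb/\sqrt{k}$, for every $k$ and every stable load. Here $C$ is an absolute constant, and $b$ depends only on the service time distribution and never exceeds the largest service time. The order $k^{-1/2}$ cannot be improved. The result is applied to the min–max stochastic queue location problem with $k$ servers. For every $k\ge2$ this problem can fail to be quasiconvex under the rectilinear norm. Nevertheless, for a common linear disutility, one explicit convex program solves it within a factor $1+O(k^{-1/2})$, uniformly in the demand points, the load, the norm and the dimension. For a common convex disutility of bounded degree only a polylogarithmic factor is lost in the error.

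*Key words:* M/G/k queue, Pollaczek–Khinchine formula, heavy traffic, convex programming, location theory, min–max programming.

## 1. Introduction

The paper has a theoretical part and an applied part.

Section 2 deals with the M/G/k queue, for which no analogue of the Pollaczek–Khinchine formula is known. We prove that its waiting time is that of one fast server, up to an error which vanishes as $k$ grows and does not deteriorate as the load approaches capacity. The service time distribution need not have a density and may be lattice. This matters in location theory, where it has finite support and moves with the facility.

Section 3 returns to the ambulance depot of Frenk, Gromicho and Zhang [9]. These authors describe a depot with several response units, restrict it to one unit to make it tractable, and solve the resulting convex program by a deep cut ellipsoid algorithm. We treat the depot with $k$ units and its exact waiting times. Convexity is lost in general, but a convex program of the kind solved in [9] gives a location whose relative error tends to zero as $k$ grows.

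## 2. The M/G/k queue

We first describe the question and what is known about it.

### 2.1. Overview

Customers arrive according to a Poisson process with rate $\lambda$ and are served in order of arrival by $k$ identical servers. Their service times are independent copies of $S$. Put

$$m:=\mathsf ES>0,\qquad a:=\lambda m,\qquad \rho:=a/k .$$

Let $S_e$ have density $\mathsf P\{S>z\}/m$, distribution function $F_e$ and mean $\theta:=\mathsf ES^2/(2m)$. Denote by $W$ the stationary waiting time of a customer. Denote by $W^*$ the waiting time of the same customer when the same input is offered to one server of speed $k$. By the Pollaczek–Khinchine formula (cf. [1]), $kW^*$ is distributed as a geometric sum of independent copies of $S_e$, with $j$ terms occurring with probability $(1-\rho)\rho^j$. Hence

$$\mathsf EW^*=\frac{\rho\,\theta}{k-a}.\tag{1}$$

For fixed $k$ the variables $W$ and $W^*$ have the same heavy traffic limit (cf. [16]). The lower bound of Brumelle [8] and the two-sided bounds of Grosof, Harchol-Balter and Scheller-Wolf [11] control $\mathsf EW-\mathsf EW^*$ at all loads. Their errors are of the order of a residual service time and do not vanish with $k$.

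Gamarnik and Goldberg [10] bounded the queue by one whose servers never idle. From this comparison Li and Goldberg [18] obtained queue length bounds of order $1/(1-\rho)$ uniformly in $k$, and Hong [14] obtained much smaller constants by leaving out one server. These bounds do not in general identify the leading term (1). Error bounds valid for all $k$ and all loads are available for exponential service (cf. [7]), and their absence for general service is pointed out in [18].

We shall prove in Theorem 2.3.1 that $\mathsf E|W-W^*|=O(k^{-1/2})$ uniformly in the load. The proof uses the comparison of [10], the idea of switching off one server from [14], and work decomposition (cf. [6]). Its further ingredients are a lower bound through the infinite server queue, a concavity property of the queue length, and a coupling that replaces any mixing assumption on $S$.

### 2.2. Description and analysis of two auxiliary systems

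The following assumption is in force throughout this section.

**Assumption 2.2.1.** We have $a<k$ and $\sigma:=\int_0^\infty\sqrt{1-F_e(z)}\,dz<\infty$.

The second condition holds if $\mathsf ES^{3+\eta}<\infty$ for some $\eta>0$. The scale of the error will be

$$b:=\sigma^2/\theta .$$

If $S\le s_{\max}$, the Cauchy–Schwarz inequality gives $b\le s_{\max}$. Moreover

$$m/2\le\theta\le\sigma\le b,\qquad \frac{\mathsf ES^3}{3m}=\mathsf ES_e^2\le\sigma^2,\tag{2}$$

where the last inequality follows from $z\sqrt{1-F_e(z)}\le\int_0^z\sqrt{1-F_e}$. Deleting the customers with zero service time changes neither $a$, $F_e$ nor the law of $(W,W^*)$. So we may assume $S>0$.

We freely use Little's law, the Campbell–Mecke formulas and the fact that Poisson arrivals see time averages (cf. [2, 17]). Let $N^\circ(t)$ count the points in $[0,t]$ of a renewal process with a point at $0$ and increments distributed as $S$, with $N^\circ(t)=0$ for $t<0$. For $t\ge 0$, Lorden's inequality (cf. [19]) and the renewal property give

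$$\mathsf EN^\circ(t)\le\frac tm+\frac{\mathsf ES^2}{m^2}=\frac{t+2\theta}{m},\qquad \mathsf EN^\circ(t)^2\le2\,(\mathsf EN^\circ(t))^2 .\tag{3}$$

The first auxiliary system is the *saturated system* of [10]. Take $k$ independent stationary renewal processes on $\mathbb R$, independent of the arrivals, with increments distributed as $S$. At each renewal of process $j$, server $j$ takes the first waiting customer, or a dummy customer if nobody waits, and serves it until its next renewal.

Each renewal interval is independent of the arrival epochs and of the intervals begun earlier. Hence the real customers have independent service times distributed as $S$, and we use this input to drive all other systems. Let $\bar W$ and $\bar Q$ be the waiting time and the number of waiting customers in the saturated system. Additional customers can only postpone the start of a service (cf. [15]), and so

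$$W\le\bar W.\tag{4}$$

Let $U(t)$, $U^*(t)$ and $\bar U(t)$ be the total unfinished work in the $k$-server queue, at the fast server and in the saturated system, dummies included.

**Lemma 2.2.1.** *Every closed interval $J$ of length $\ell$ satisfies*
$$\mathsf P\{\bar U(0)\in J\}\le(1-\rho)(\ell+b)/\theta .$$

**Proof.** The process $\bar U$ decreases at rate $k$. It jumps by an independent copy of $S$ at each arrival and at each start of a dummy, and dummies start at rate $(k-a)/m$. Let $V$ be the work present just before a typical dummy starts, and put $\varphi(\alpha):=\mathsf Ee^{-\alpha S_e}$. Since $1-\mathsf Ee^{-\alpha S}=\alpha m\varphi(\alpha)$, rate conservation for $e^{-\alpha\bar U}$ yields

$$\mathsf Ee^{-\alpha\bar U(0)}=\frac{1-\rho}{1-\rho\varphi(\alpha)}\;\varphi(\alpha)\,\mathsf Ee^{-\alpha V}.$$

Thus $\bar U(0)$ is distributed as the geometric sum $kW^*$ plus an independent variable. The law of this sum is at most $1-\rho$ times the renewal measure of $S_e$. By Lorden's inequality and (2), that measure gives an interval of length $\ell$ mass at most $\ell/\theta+\mathsf ES_e^2/\theta^2\le(\ell+b)/\theta$. □

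The second auxiliary system has infinitely many servers. If customer $i$ arrives at $t_i$ with service time $S_i$, its unfinished work is

$$Y(t):=\sum_{t_i\le t}(t_i+S_i-t)^+ .$$

This has mean $a\theta$ and variance $\lambda\mathsf ES^3/3\le k\sigma^2$. Let $g:=\sup\{t\le0:U^*(t)=0\}$ and $Y^\circ:=Y(g-)$.

**Lemma 2.2.2.** *Both $U(0)$ and $\bar U(0)$ are at least $U^*(0)+Y^\circ$. Moreover,*
$$\mathsf EY^\circ\ge a\theta-8\sigma\sqrt k,\qquad \mathsf E(a\theta-Y^\circ)^+\le9\sigma\sqrt k .$$

**Proof.** Both $U$ and $\bar U$ dominate $Y$ and decrease at rate at most $k$. The process $U^*$ vanishes at $g-$ and decreases at rate exactly $k$ on $(g,0)$. This proves the first assertion.

A busy period of the fast server begins with a Poisson arrival to an empty system, and its length is independent of the past. Hence $Y^\circ$ has the law of $Y(0)$ given $U^*(0)=0$.

Let $\tau_s$ be the length of a busy period of the fast server started by work $s$. Insert an extra customer of size $s$ at time $-t$, and let it and all later customers have priority over the work already present. After a time $\tau_s$ only that work remains, and it has the stationary law. So the server is idle at time $0$ with probability $(1-\rho)\mathsf P\{\tau_s\le t\}$. Mecke's formula now gives

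$$a\theta-\mathsf EY^\circ=\lambda\int_0^\infty\!\!\int_0^s(s-t)\,\mathsf P\{\tau_s>t\}\,dt\;\mathsf P\{S\in ds\}.$$

Put $u(s):=1-\mathsf Ee^{-\tau_s/s}$ and $\nu(s):=\lambda\mathsf E[S^2;S\le s]$. Since $s-t\le se^{-t/s}$, the right-hand side is at most $\int u\,d\nu$.

The busy period transform (cf. [1]) is $\mathsf Ee^{-\tau_s/s}=e^{-s\xi}$, where $\xi>0$ solves
$$k\xi-\lambda(1-\mathsf Ee^{-\xi S})=1/s .$$
With $\gamma(y):=e^{-y}-1+y$ and $k>a$ this implies $\lambda\mathsf E\gamma(\xi S)\le1/s$. The ratio $\gamma(y)/y^2$ decreases and $\gamma(y)\ge(1-e^{-y})^2/2$. Restricting the expectation to $S\le s$ therefore gives
$$u(s)^2\le 2s/\nu(s).$$

Let $\nu_\infty:=\lambda\mathsf ES^2$ and $s(w):=\inf\{s:\nu(s)\ge w\}$ for $0<w<\nu_\infty$. Then $\nu(s(w))\ge w$ and $(\nu_\infty-w)s(w)\le\int s\,d\nu=\lambda\mathsf ES^3$. By (2),

$$\int u\,d\nu\le\sqrt{2\lambda\mathsf ES^3}\int_0^{\nu_\infty}\frac{dw}{\sqrt{w(\nu_\infty-w)}}=\pi\sqrt{2\lambda\mathsf ES^3}\le\pi\sqrt6\,\sigma\sqrt k\le8\sigma\sqrt k .$$

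Finally, $Y(0)$ is an increasing function of the Poisson input and $\{U^*(0)=0\}$ is a decreasing event. By the Harris inequality (cf. [17]),
$$\mathsf E(Y^\circ-a\theta)^+\le\mathsf E(Y(0)-a\theta)^+\le\sigma\sqrt k .$$
Adding the last two estimates proves the remaining assertion. □

### 2.3. Proof of the error bound

The main task is to bound $\mathsf E\bar W$ from above. Let $A$ be a Poisson process with rate $\lambda$ and let $N_1^\circ,\dots,N_k^\circ$ be copies of $N^\circ$, all independent. For $\boldsymbol r\in[0,\infty)^k$ define

$$M(\boldsymbol r):=\sup_{t\ge0}\Big(A(t)-\sum_{j=1}^kN_j^\circ(t-r_j)\Big)^+ .$$

Reading time backwards shows that $M(\boldsymbol r)$ has the law of $\bar Q(0)$, given that the renewal processes have ages $\boldsymbol r$ at time $0$. These ages are independent copies of $S_e$. Comparing $A$ and each renewal process with a straight line bounds $\bar Q(0)$ in terms of the ages and of maxima of random walks with negative drift and finite variance. Thus $\mathsf E\bar Q<\infty$.

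Let $r_2,\dots,r_k$ be independent copies of $S_e$ and put

$$Z(t):=A(t)-N_1^\circ(t-\theta)-\sum_{j=2}^kN_j^\circ(t-r_j).$$

Let $q$ be the probability that $\max_{t\ge0}Z(t)$ is not attained on $[\theta,\infty)$.

**Lemma 2.3.1.** *We have $\mathsf E\bar W\le\theta(1+q)/(k-a)$.*

**Proof.** Put $h(z):=\mathsf EM(z,r_2,\dots,r_k)$, so that $\mathsf Eh(S_e)=\mathsf E\bar Q$. Let $Q^-$ be the queue just before a typical renewal. Balancing upcrossings and downcrossings gives $\mathsf P\{Q^-=j+1\}=\rho\,\mathsf P\{\bar Q=j\}$ for $j\ge0$. Hence

$$h(0)=\mathsf E(Q^--1)^+=\rho\,\mathsf E\bar Q,\qquad \mathsf Eh(S)=\mathsf EQ^-=h(0)+\rho .$$

Deleting the first point of process 1 raises $Z$ by one on $[\theta,\infty)$, and so raises its maximum with probability $1-q$. The function $H:=h-h(0)$ therefore satisfies

$$\mathsf EH(S_e)=(1-\rho)\mathsf E\bar Q,\qquad \mathsf EH(S)=\rho,\qquad \mathsf EH(\theta+S)-H(\theta)=1-q.\tag{5}$$

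Clearly $H$ is nondecreasing. It is also concave. Indeed, $h(z)$ is the mean queue $z$ time units after a renewal of process 1, if this process is switched off after that renewal. Counting arrivals, renewals and dummies gives

$$H(z)=\lambda z-\frac{k-1}{m}\int_0^z(1-\psi(y))\,dy .$$

Here $\psi(y)$ is the probability that a renewal of process 2 at time $0$ finds the queue empty when process 1 has age $y$. This is the event that every interval $[-t,0)$ contains at least as many renewals as arrivals. Increasing $y$ moves all points of process 1 further into the past, so $\psi$ is nonincreasing.

We claim that every continuous nondecreasing concave $H$ with $H(0)=0$ satisfies

$$\mathsf EH(S_e)\le\frac\theta m\Big(2\,\mathsf EH(S)-\mathsf EH(\theta+S)+H(\theta)\Big).\tag{6}$$

Such a function is a positive mixture of the identity, for which (6) is an equality, and of the functions $\min\{\cdot,z\}$. For the latter (6) reads

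$$\mathsf E\min\{S_e,z\}\le\theta\big(2F_e(z)-F_e((z-\theta)^+)\big).$$

Recall that $F_e$ is concave on $[0,\infty)$. If $z\ge\theta$, the left-hand side equals $\theta-\mathsf E(S_e-z)^+$. This is at most $\theta F_e(z+\theta)$, which is at most the right-hand side. If $z<\theta$, Jensen's inequality gives $F_e(\theta)\ge\mathsf EF_e(S_e)=\frac12$, and so $2\theta F_e(z)\ge2zF_e(\theta)\ge z$. This proves (6).

By (5) and (6),
$$(1-\rho)\mathsf E\bar Q\le(\theta/m)(2\rho-1+q)\le(\theta/m)\rho(1+q).$$
Dividing by $\lambda(1-\rho)$ gives the result. □

It remains to show that $q$ is of order $(k-a)/\sqrt k$. We need a standard maximal inequality.

**Lemma 2.3.2.** *Let $X_1,\dots,X_k$ be independent nonnegative processes on an interval, all nondecreasing or all nonincreasing, with suprema $X_j^*$. Then*
$$\mathsf E\sup_t\Big|\sum_j\big(X_j(t)-\mathsf EX_j(t)\big)\Big|\le4\Big(\sum_j\mathsf E(X_j^*)^2\Big)^{1/2}.$$

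**Proof.** By symmetrization the left-hand side is at most $2\,\mathsf E\sup_t|\sum_j\varepsilon_jX_j(t)|$, with independent random signs $\varepsilon_j$. Let $\eta_j$ be independent and uniform on $(0,1)$. By Jensen's inequality we may replace $X_j(t)$ by $X_j^*1\{\eta_jX_j^*<X_j(t)\}$. The supremum then runs over partial sums of the $\varepsilon_jX_j^*$, taken in an order that does not depend on the signs. Doob's inequality completes the proof. □

We measure how untypical a vector of ages is by

$$d_{\boldsymbol r}(z):=\sup_{y\ge z}\big|\#\{j:r_j>y\}-k(1-F_e(y))\big|,\qquad D(\boldsymbol r):=\int_0^\infty d_{\boldsymbol r}(z)\,dz+2\theta\,d_{\boldsymbol r}(0).$$

If the $r_j$ are independent copies of $S_e$, Lemma 2.3.2 gives $\mathsf Ed_{\boldsymbol r}(z)\le4\sqrt{k(1-F_e(z))}$. Replacing $r_1$ by $0$ adds at most $r_1+2\theta$ to $D$. Thus

$$\mathsf ED(\boldsymbol r)\le12\sigma\sqrt k,\qquad \mathsf ED(0,r_2,\dots,r_k)\le15\sigma\sqrt k.\tag{7}$$

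For lattice $S$ the renewal processes never forget their ages. The next lemma shows that the ages nevertheless have little influence on the queue.

**Lemma 2.3.3.** *For $\boldsymbol r\in[0,\infty)^k$ and $\boldsymbol r'\in(0,\infty)^k$ there is a coupling with $M(\boldsymbol r)\ge M(\boldsymbol r')-K$, where $K\ge0$ is independent of $M(\boldsymbol r')$ and*
$$\sqrt{\mathsf EK^2}\le\sqrt2\,\big(D(\boldsymbol r)+D(\boldsymbol r')\big)/m .$$

**Proof.** Go through the entries of $\boldsymbol r'$ in decreasing order. Match each with an unused entry of $\boldsymbol r$ that is at least as large, and call it *bad* if there is none.

Suppose $y$ is the last bad entry exceeding $z$. When it was examined, exactly $\#\{j:r_j\ge y\}$ entries had been matched. So the number of bad entries exceeding $z$ is at most

$$\#\{j:r_j'\ge y\}-\#\{j:r_j\ge y\}\le d_{\boldsymbol r}(z)+d_{\boldsymbol r'}(z).$$

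Integrating over $z$, and also using $z=0$, we obtain

$$\sum_{r_i'\text{ bad}}(r_i'+2\theta)\le D(\boldsymbol r)+D(\boldsymbol r').\tag{8}$$

Use the same process $A$ in both suprema, and the same renewal increments for each matched pair. Pair the bad entries arbitrarily with the unused entries. For such a pair $(r_j,r_i')$, delete the points in $[0,r_i')$ from the process starting at $r_j$. Give the process starting at $r_i'$ the increments that follow the first surviving point.

Let $K$ be the total number of deleted points. By the strong Markov property it is independent of $M(\boldsymbol r')$. Each surviving point comes no earlier than its partner, and so $M(\boldsymbol r)\ge M(\boldsymbol r')-K$. The bound on $K$ follows from (3), (8) and Minkowski's inequality. □

**Lemma 2.3.4.** *If $k-a\le\sqrt k$, then $q\le1921\,(1-\rho)\,b\sqrt k/\theta$.*

**Proof.** Put $\Delta:=\sup_{t<\theta}Z(t)-Z(\theta-)$. Let $\boldsymbol e$ be the vector of times from $\theta$ to the first point of each renewal process in $[\theta,\infty)$. Thus $e_1=0$ and $e_2,\dots,e_k$ are independent copies of $S_e$. By the Markov property,

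$$q\le\mathsf P\{M(\boldsymbol e)\le\Delta\},\tag{9}$$

where $M(\cdot)$ is independent of $(\boldsymbol e,\Delta)$.

The variable $\Delta$ is the largest excess of renewals over arrivals in an interval $(t,\theta)$. Apply Lemma 2.3.2 and (3) to the renewals and Doob's inequality to the arrivals. With (2) this gives

$$m\,\mathsf E\Delta\le(k-a)\theta+4\sqrt{18k}\,\theta+2m\sqrt{\lambda\theta}\le21\sigma\sqrt k.\tag{10}$$

Consider now an independent copy of the saturated system at time $0$. Let $\boldsymbol r'$ be its vector of ages and $R$ the sum of its $k$ residual service times. By (2), (7) and the inequalities of Markov and Chebyshev, the event

$$B:=\{D(\boldsymbol r')\le48\sigma\sqrt k,\ |R-k\theta|\le2\sigma\sqrt k\}$$

has probability at least $\frac12$. Given $(\boldsymbol r',R,\bar Q)$, the work of the waiting customers is at most $2m\bar Q$ with probability at least $\frac12$. Hence Lemma 2.2.1 yields, for every real $w\ge0$,

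$$\begin{aligned}\mathsf P\{\bar Q\le w,\,B\}&\le2\,\mathsf P\{-2\sigma\sqrt k\le\bar U-k\theta\le2\sigma\sqrt k+2mw\}\\&\le\frac{2(1-\rho)}\theta\big(5b\sqrt k+2mw\big).\end{aligned}\tag{11}$$

Fix $(\boldsymbol e,\Delta)$ and put $y:=\Delta+(D(\boldsymbol e)+48\sigma\sqrt k)/m$. For every fixed $\boldsymbol r'$ allowed by $B$, Lemma 2.3.3 gives $\mathsf E(\Delta+K)^2\le2y^2$, and therefore

$$\mathsf P\{M(\boldsymbol e)\le\Delta\}\le\mathsf P\{M(\boldsymbol r')\le\Delta+K\}\le\mathsf E\min\{1,\,2y^2/M(\boldsymbol r')^2\}.$$

Given $(\boldsymbol r',R)$, the queue $\bar Q$ has the law of $M(\boldsymbol r')$. Averaging over $B$ and using (11) we obtain

$$\mathsf P\{M(\boldsymbol e)\le\Delta\}\le2\int_{\sqrt2y}^\infty\frac{4y^2}{w^3}\,\mathsf P\{\bar Q\le w,\,B\}\,dw\le\frac{1-\rho}\theta\big(20b\sqrt k+16\sqrt2\,my\big).$$

By (7) and (10), $m\,\mathsf Ey\le84\sigma\sqrt k$. Substitution in (9) finishes the proof. □

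We can now prove the main theorem.

**Theorem 2.3.1.** *Under Assumption 2.2.1, for every $k\ge1$,*

$$-\frac{8b}{\sqrt k}\le\mathsf EW-\mathsf EW^*\le\frac{2000\,b}{\sqrt k}\qquad\text{and}\qquad \mathsf E|W-W^*|\le\frac{4000\,b}{\sqrt k}.$$

*If $S\le s_{\max}$, then $b$ may be replaced by $s_{\max}$.*

**Proof.** Splitting the work into work waiting and work in service gives $\mathsf EU=a\,\mathsf EW+a\theta$. Also $\mathsf EU^*=k\,\mathsf EW^*$. By Lemma 2.2.2,
$$k\,\mathsf EW\ge a\,\mathsf EW\ge k\,\mathsf EW^*-8\sigma\sqrt k,$$
which is the lower bound.

If $k-a\ge\frac12\sqrt k$, then (1), (4) and Lemma 2.3.1 give $\mathsf EW+\mathsf EW^*\le6\theta/\sqrt k$, and we are done. So assume $k-a<\frac12\sqrt k$, and hence $\rho>\frac12$. Since $\theta/(k-a)=\mathsf EW^*+\theta/k$, Lemmas 2.3.1 and 2.3.4 give

$$\mathsf E\bar W\le\mathsf EW^*+1922\,b/\sqrt k.\tag{12}$$

With (4) this proves the upper bound.

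Now let a customer arrive at time $0$. Let $R'$ be the sum of the residual service times at the other $k-1$ servers when its service starts in the saturated system. No dummy starts while it waits. Hence, by Lemma 2.2.2,

$$k\bar W=\bar U(0-)-R'\ge kW^*+Y^\circ-R' .$$

At a typical renewal the other residual times are independent copies of $S_e$, and a fraction $\rho$ of all renewals start a real service. Therefore $\mathsf E(R'-(k-1)\theta)^2\le k\sigma^2/\rho\le2k\sigma^2$. It follows that

$$k\,\mathsf E(W^*-\bar W)^+\le\sigma\sqrt{2k}+(k-a)\theta+9\sigma\sqrt k\le11b\sqrt k .$$

Finally,
$$|W-W^*|\le(\bar W-W)+(\bar W-W^*)+2(W^*-\bar W)^+ .$$
By (12) and the lower bound, the three terms have means at most $1930$, $1922$ and $22$ times $b/\sqrt k$. □

**Remarks.** 1. The order $k^{-1/2}$ is optimal. For exponential service with mean one and $a=k-\sqrt k$ we have $b=4$ and $\sqrt k\,(\mathsf EW^*-\mathsf EW)=\rho-\mathsf P\{W>0\}$. This has a positive limit (cf. [13]). No attempt was made to optimize the constants.

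2. Fix a service time distribution with $\sigma<\infty$, and let $k$ and $\rho$ vary in any way such that $\sqrt k(1-\rho)\to0$. Then $\mathsf EW/\mathsf EW^*\to1$. Moreover $(k-a)W/\theta$ converges in law to a unit exponential variable, because the geometric sum $(k-a)W^*/\theta$ does. Thus the classical heavy traffic law holds in every regime heavier than that of Halfin and Whitt [13], where by the first remark (1) ceases to be asymptotically exact.

## 3. An application

Consider a depot housing $k$ ambulances. Each call is answered by a free unit, which drives to the scene and back, and calls wait when all units are out. The position of the depot determines both the travel times and the congestion.

For one unit the model goes back to Berman, Larson and Chiu [5]. Its objective in the plane is convex for convex disutilities (cf. [9, 24]). For several units Batta and Berman [4] replaced the unknown delay by the approximation of Nozaki and Ross [20] and checked the resulting locations by simulation. Such a replacement needs justification, since two moments of $S$ do not determine $\mathsf EW$ with small relative error (cf. [12]). We work with the exact delay.

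### 3.1. A min–max stochastic queue location model with k servers

Let $\boldsymbol x_1,\dots,\boldsymbol x_n$ be demand points in a finite dimensional space with an arbitrary norm. Point $\boldsymbol x_i$ generates calls according to a Poisson process with rate $\lambda h_i$, where $h_i>0$ and $\sum_ih_i=1$. These processes are independent. The depot is at $\boldsymbol x$ and the units have speed $v$, so that a call from $\boldsymbol x_i$ has service time $(2/v)\|\boldsymbol x-\boldsymbol x_i\|$. The queue is stable on the convex set

$$\Omega:=\Big\{\boldsymbol x:\frac{2\lambda}{kv}\sum_jh_j\|\boldsymbol x-\boldsymbol x_j\|<1\Big\}.$$

**Assumption 3.1.1.** A caller at $\boldsymbol x_i$ who is reached after time $t$ has disutility $c_if(t)$, with $c_i>0$. The function $f$ is convex and nondecreasing, $f(0)=0$, and for some $p\ge1$ we have $f(ut)\le u^pf(t)$ whenever $u\ge1$ and $t\ge0$.

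This covers polynomials of degree at most $p$ with nonnegative coefficients and no constant term. Put $\kappa:=\max_ic_i/\min_ic_i$. The location problem is

$$(\mathrm P_k)\qquad\inf_{\boldsymbol x\in\Omega}c(\boldsymbol x),\qquad c(\boldsymbol x):=\max_{1\le i\le n}c_i\,\mathsf Ef\Big(W(\boldsymbol x)+\frac1v\|\boldsymbol x-\boldsymbol x_i\|\Big).$$

Define $c^*$ in the same way with $W^*$ in place of $W$. For $f(t)=t$ formula (1) gives

$$c^*(\boldsymbol x)=\max_{1\le i\le n}c_i\left(\frac{\frac{2\lambda}{(kv)^2}\sum_jh_j\|\boldsymbol x-\boldsymbol x_j\|^2}{1-\frac{2\lambda}{kv}\sum_jh_j\|\boldsymbol x-\boldsymbol x_j\|}+\frac1v\|\boldsymbol x-\boldsymbol x_i\|\right).$$

Apart from its coefficients, this is the function minimized by the ellipsoid algorithm in [9].

**Theorem 3.1.1.** *Under Assumption 3.1.1 the function $c^*$ is convex on $\Omega$, and for every $\boldsymbol x\in\Omega$*

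$$\frac{c^*(\boldsymbol x)}{1+\delta}\le c(\boldsymbol x)\le(1+\delta)\,c^*(\boldsymbol x),\qquad \delta:=C_p\,\kappa\,\frac{(1+\ln k)^{p-1}}{\sqrt k},$$

*where $C_p$ depends only on $p$. Hence a point that minimizes $c^*$ within a factor $1+\varepsilon$ solves $(\mathrm P_k)$ within a factor $(1+\varepsilon)(1+\delta)^2$.*

**Proof.** Convexity follows as for one server. For given arrival epochs and origins of the calls, $W^*(\boldsymbol x)$ is a supremum of sums of service times, divided by $k$, minus interarrival times. It is therefore convex in $\boldsymbol x$.

Fix $\boldsymbol x\in\Omega$ and put $T:=\max_i\|\boldsymbol x-\boldsymbol x_i\|/v$. We may assume $T>0$. Then $S\le2T$. Comparing the two systems from the last instant at which one of the $k$ servers was idle gives $U^*\le U\le U^*+2(k-1)T$. The work found by an arriving customer also satisfies $kW\le U\le kW+2(k-1)T$.

Let $X:=W+T$, $X^*:=W^*+T$ and $\mu:=\mathsf EX^*\ge T$. By these inequalities and Theorem 2.3.1,

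$$|X-X^*|\le2T,\qquad \tfrac13X^*\le X\le3X^*,\qquad \mathsf E|X-X^*|\le8000\,\mu/\sqrt k.\tag{13}$$

For $0<t\le t'$, Assumption 3.1.1 gives

$$f(t')-f(t)\le p\,(t'-t)\frac{f(t')}{t'},\qquad \frac{f(t')}{t'}\le\frac{f(\mu)}\mu\max\{1,t'/\mu\}^{p-1}.$$

Consequently

$$|f(X)-f(X^*)|\le p\,f(\mu)\,\frac{|X-X^*|}\mu\max\{1,3X^*/\mu\}^{p-1}.\tag{14}$$

The variable $W^*$ is distributed as a geometric sum whose terms are at most $2\mu$, and $\mathsf P\{W^*>2\mu\}\le\frac12$. Restarting the sum when it first exceeds $2\mu$ shows that $\mathsf P\{X^*>(4j+1)\mu\}\le2^{-j}$ for every integer $j\ge0$.

Split the expectation of (14) at the level corresponding to $j=1+\lceil\log_2k\rceil$. Use the last bound of (13) below this level and the first bound above it. This gives

$$\mathsf E|f(X)-f(X^*)|\le C_p'\,f(\mu)\,(1+\ln k)^{p-1}/\sqrt k .$$

Since $f$ is convex, replacing $T$ by a smaller travel time does not increase the left-hand side. So $|c(\boldsymbol x)-c^*(\boldsymbol x)|$ is at most $\max_ic_i$ times this bound. On the other hand $f(\mu)\le\mathsf Ef(X^*)\le3^p\,\mathsf Ef(X)$. Considering the farthest demand point, we see that both $c(\boldsymbol x)$ and $c^*(\boldsymbol x)$ are at least $3^{-p}f(\mu)\min_ic_i$. The result follows. □

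**Remark.** The constant $C_p$ is large, but for $f(t)=t$ and equal weights one may always take $\delta=1$. Indeed, $U\ge U^*$ and Lemma 2.3.1 give $\mathsf EW^*-\theta\le\mathsf EW\le2\,\mathsf EW^*+2\theta/k$, with $\theta\le T$. For $k=1$ there is nothing to prove.

### 3.2. Nonconvexity of the exact model

It is natural to ask whether the ellipsoid algorithm could be applied to $c$ itself. Its cuts are valid when the level sets are convex. Weber [23] showed that the delay in a two-server queue with renewal arrivals need not be convex in the service rate. We show that in the present Poisson model even quasiconvexity can fail. The mechanism is the known sensitivity of the delay to the presence of a spare server (cf. [12, 21]).

**Theorem 3.2.1.** *For every $k\ge2$, and for both the $\mathscr L_1$-norm and the $\mathscr L_\infty$-norm in the plane, there is an instance with two demand points and $f(t)=t$ in which $c$ is not quasiconvex on $\Omega$. There is also such an instance with equal weights in which $c$ is not convex.*

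**Proof.** Let $Q$ be the number of waiting customers, and let a typical customer start service at time $\tau$. All servers are busy when $Q>0$, so $k\,\mathsf EQ=\lambda\,\mathsf E\int_0^SQ(\tau+t)\,dt$. The variable $Q(\tau)$ counts the arrivals during the wait. It is independent of $S$ and has mean $\lambda\mathsf EW=\mathsf EQ$. Hence

$$(k-a)\,\mathsf EW=\mathsf E\int_0^S\big(Q(\tau+t)-Q(\tau)\big)\,dt.\tag{15}$$

Let $L$ be large. Suppose short calls arrive at rate $1$ and long calls at rate $L^{-3/2}$, with service times

$$(s_1,s_2)\in\mathscr R:=[k-\tfrac54,\,k-\tfrac14]\times[k,L].$$

Then $\frac18\le k-a\le\frac54$. Write $w(s_1,s_2):=\mathsf EW$. Below, the implied constants depend only on $k$. Bounding the integrand in (15) by the number of arrivals gives

$$w(s_1,s_2)=O(1+L^{-3/2}s_2^2)=O(\sqrt L).\tag{16}$$

We examine two corners of $\mathscr R$ and their midpoint.

*Case 1.* At $(k-\frac14,k)$, the first bound in (16) gives $w=O(1)$.

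*Case 2.* At $(k-\frac54,L)$, the short calls contribute $O(1)$ to (15). For a long call, let $B$ be the event that another long call is present during its stay. By Little's law and (16),
$$\mathsf P(B)\le2L^{-3/2}(w+L)=O(L^{-1/2}).$$
By the Cauchy–Schwarz inequality, $B$ contributes $O(L^{3/4})$ to the mean of the integrand.

Outside $B$, each of the other $k-1$ servers starts a service every $s_1$ time units as long as customers wait. So the integrand is at most a variable distributed as
$$k+\sup_{u\ge0}\big(A(u)-(k-1)u/s_1\big).$$
Its mean is $O(1)$, since $(k-1)/s_1>1$ and $\lambda\to1$. Altogether $w=O(1+L^{-3/2}\cdot L\cdot L^{3/4})=O(L^{1/4})$.

*Case 3.* At $(k-\frac34,\frac12(k+L))$, at most $(k-1)(1+t/s_1)$ services start in $(\tau,\tau+t]$ for $t<S$. So the integrand has conditional mean at least $t/(4k)-k$. By (15), $w$ is at least a positive multiple of $\sqrt L$ for large $L$.

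It follows that for large $L$ the function $\Phi:=w+s_1/2$ has a nonconvex lower level set in $\mathscr R$. The function $w$ is the increasing limit of the mean waits of successive customers in an initially empty queue. Hence $\Phi$ is nondecreasing and lower semicontinuous, and its lower level sets are closed and connected.

By the Tietze–Nakajima theorem (cf. [22]), a closed, connected and locally convex subset of the plane is convex. So there is a point $\boldsymbol s^\circ\in\mathscr R$ such that $\Phi$ is not quasiconvex on any convex neighborhood of $\boldsymbol s^\circ$ in $\mathscr R$.

Now take the $\mathscr L_\infty$-norm, $v=2$, $\boldsymbol x_1=(-s_1^\circ,0)$ and $\boldsymbol x_2=(0,-s_2^\circ)$, with the above arrival rates. For $\boldsymbol x$ near the origin the vector of service times is $\boldsymbol s^\circ+\boldsymbol x$. Choose $c_1=1$ and $c_2=1/(2L)$. Then $c(\boldsymbol x)=\Phi(\boldsymbol s^\circ+\boldsymbol x)$ whenever $\boldsymbol s^\circ+\boldsymbol x\in\mathscr R$, so $c$ is not quasiconvex.

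With $c_1=c_2=1$ we have instead $c=w+s_2/2$. This differs from $\Phi$ by a linear function and is therefore not convex. Finally, the $\mathscr L_1$-plane is linearly isometric to the $\mathscr L_\infty$-plane. □

Two questions are not settled here. We do not know whether $c$ is convex for the Euclidean norm. Also, for a fixed small $k$, Theorem 3.1.1 guarantees only a constant factor.
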